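# The Topology of Boolean Satisfiability: Homotopy Types of Formulas and Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solutions of a Boolean formula span a cubical complex whose 1-skeleton is the solution graph. The dichotomies of Gopalan et al. for CSPs, and of Schwerdtfeger for formulas and circuits, concern the connected components of this complex. Every finite complex is known to occur up to homotopy if the formula may be as large as needed.

Here we determine which shapes occur for efficiently constructible formulas. A family of nonempty spaces is realized up to homotopy by polynomial-time computable 3-CNF-formulas iff it has a polynomial-space description of polynomial dimension and its Euler characteristic is in GapP. It follows that every circuit has a polynomial-size 3-CNF-formula of the same homotopy type. For satisfiable circuits, such a formula can be found in randomized polynomial time, and in deterministic polynomial time iff NP ⊆ SPP. For a fixed finite set of connectives we obtain a dichotomy: either all components are contractible, or all of the above families occur. For Boolean CSPs with constants there is exactly one further case, in which all components are aspherical.

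## 1 Introduction

Work on local search, reconfiguration and the satisfiability threshold leads to a common question: what can the solution space of a small formula look like? For connectivity, the answer is known. Gopalan et al. [8] showed that the solution graph of a 3-CNF-formula can simulate any polynomial-space computation. Schwerdtfeger [14] determined the sets of connectives for which formulas and circuits can do the same.

Connectivity is only the first invariant of a space. If we fill in every square and every higher cube of solutions, we obtain the *solution complex*. Its fundamental group, for instance, classifies closed reconfiguration sequences up to backtracking and reordering of independent flips. In this article we consider its whole homotopy type.

There are two evident restrictions on the solution complex of a CNF-formula. It can be described in polynomial space, and its Euler characteristic is the difference of two #P-functions. Our main result is that, for nonempty spaces of polynomial dimension, *there are no other restrictions* (Theorem 7). Thus a formula can have any shape that a polynomial-space machine can describe, with exponentially many cells, provided that one integer has the right complexity.

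This settles a question suggested by the motivation of [14], namely how much of a circuit's structure can survive the passage to CNF. The usual Tseitin encoding does not even preserve connectivity: it turns the connected solution graph of $x\vee\overline x$ into two isolated vertices. We show that the entire homotopy type can be preserved at polynomial cost. Doing so deterministically for all satisfiable circuits is equivalent to the open inclusion NP ⊆ SPP (Theorem 12).

Finally, we extend the classifications of [8, 14, 15] from components to homotopy types (Theorems 13 and 14). For formulas and circuits, the boundary of [14] persists. For CSPs with constants, the PSPACE-complete class splits into two.

The central object is defined as follows.

**Definition 1.** Let $\phi$ be a formula, circuit or partially quantified formula with $n$ free variables. Its *solution complex* $K(\phi)$ is the union of those faces of $[0,1]^n$ all of whose vertices are solutions of $\phi$.

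For example, the solution complex of $(x\vee y\vee z)\wedge(\overline x\vee\overline y\vee\overline z)$ is a hexagon. We write $\simeq$ for homotopy equivalence and $\chi$ for the Euler characteristic.

## 2 Topology of CNF-Formulas

Schnider and Weber [13] studied the solution complex and showed that 3-CNF-formulas realize every finite complex up to homotopy. They also showed that Schaefer's dichotomy governs this universality when projections are allowed; see Meyer [10] for larger domains. These results start from an explicitly given complex. Our complexes may be exponentially larger than the formula, and we allow no projections.

The computational contrast between Betti numbers and the Euler characteristic appears in the work of Bürgisser and Cucker [6] on semilinear sets. In another direction, Russold [12] encodes the solutions of a formula as a homology basis of a poset.

We use the terminology of [8, 15].

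**Definition 2.** Let $\mathcal S$ be a finite set of Boolean relations. A *CNF($\mathcal S$)-formula* is a conjunction of relations from $\mathcal S$ applied to variables and constants. A *minor* of $\mathcal S$ is a relation obtained from a member of $\mathcal S$ by identifying variables and substituting constants. The set $\mathcal S$ is *safely tight* if one of the following holds:

- no minor is OR $=x\vee y$;
- no minor is NAND $=\overline x\vee\overline y$;
- every connected component of every minor is *bijunctive*, i.e. definable by a 2-CNF-formula, or equivalently closed under coordinatewise majority.

The $st$-connectivity problem is in P for safely tight $\mathcal S$, and PSPACE-complete otherwise [8, 15].

We assume that no clause contains complementary literals, and give $\overline x$ the value $1-x$ on $[0,1]$. A face consists of solutions of a clause iff it fixes some literal to true. Also $K(\phi\wedge\psi)=K(\phi)\cap K(\psi)$. Hence for a CNF-formula,
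$$K(\phi)=\{p\in[0,1]^n:\text{ every clause has a literal of value exactly }1\text{ at }p\}.\tag{1}$$

**Lemma 3.** *Let $C'\vee C''$ be a clause and $y$ a new variable. For any formula $\phi$,*
$$K(\phi\wedge(C'\vee C''))\simeq K(\phi\wedge(C'\vee y)\wedge(\overline y\vee C'')).$$

*Proof.* Let $K'=K(\phi\wedge C')$ and $K''=K(\phi\wedge C'')$. The left side is $K'\cup K''$. The right side is
$$K'\times\{0\}\ \cup\ (K'\cap K'')\times[0,1]\ \cup\ K''\times\{1\}.$$
This is the double mapping cylinder of two inclusions of subcomplexes, so it is equivalent to $K'\cup K''$. ∎

**Lemma 4.** *If setting $x_i$ to 1 maps solutions of $\phi$ to solutions, then $K(\phi)$ deformation retracts onto its part with $x_i=1$.*

*Proof.* Raise $x_i$ linearly to 1. All vertices of the faces passed through are solutions. ∎

Besides basic facts from [9], we need two standard tools.

- The *nerve theorem* [3, Theorem 10.6]: if a finite regular CW complex is covered by subcomplexes whose nonempty intersections are all contractible, then it is equivalent to the nerve of the cover.
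- The *gluing lemma* [5, 7.5.7]: let $(P,Q)$ and $(P',Q')$ be CW pairs attached along $Q,Q'$ to spaces $X,X'$. Compatible equivalences $P\to P'$, $Q\to Q'$, $X\to X'$ induce an equivalence $X\cup_QP\to X'\cup_{Q'}P'$.

## 3 Circuits, Complexes, and Counting Classes

For a finite set $B$ of Boolean functions, *$B$-formulas* and *$B$-circuits* use connectives, resp. gates, from $B$. They define the clone $[B]$. The clones $\mathsf M$ and $\mathsf L$ consist of the monotone and the affine functions. The clone $\mathsf S_0$ consists of the functions $f$ with $f\ge x_i$ for some $i$. For the other clones in Post's lattice we follow [14].

GapP is the class of differences of two #P-functions. It is closed under subtraction, uniform sums of exponentially many terms, and uniform products of polynomially many terms. SPP is the class of languages whose characteristic function is in GapP [7].

All families below are indexed by strings $w$. "Polynomial" refers to $|w|$, and all algorithms receive $w$ as part of their input.

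**Definition 5.** A family $(\Sigma_w)$ of simplicial complexes is *PSPACE-described* if, for some polynomial $m$, the vertices of $\Sigma_w$ are strings of length $m$, every simplex has at most $m$ vertices, and the simplices can be recognized in polynomial space.

A family $(X_w)$ of regular CW complexes is *explicit* if it has polynomial dimension, the cells have names of polynomial length, and in polynomial time one can recognize names, compute dimensions, and decide whether one cell is a face of another.

As in [8], we represent computations by clocked configuration graphs.

**Lemma 6.** *Let $U_w$ and $O_w$ be sets of strings of polynomial length, recognizable in polynomial time, with some $o_w\in O_w$ computable in polynomial time. Let $f_w:U_w\to O_w$ be computable in polynomial space. Then there is an explicit family of forests with root sets $O_w$, in which every $u\in U_w$ is a leaf of the tree with root $f_w(u)$.*

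*Proof.* Let $T=2^{\mathrm{poly}}$ bound the running time. Apart from disjoint copies of $U_w$ and $O_w$, take all pairs $(t,c)$ with $0\le t\le T$ and $c$ a configuration within the space bound. Define parents as follows.

- The parent of $u$ is $(0,c_u)$, where $c_u$ is the initial configuration for $u$.
- For $t<T$, the parent of $(t,c)$ is $(t+1,c')$. Here $c'$ is the successor of $c$, or $c$ itself if there is none within the space bound.
- The parent of $(T,c)$ is the output of $c$ if this lies in $O_w$, and $o_w$ otherwise. ∎

## 4 The Homotopy Types of 3-CNF-Formulas

**Theorem 7.** *For a family $(A_w)$ of nonempty spaces, the following are equivalent.*

1. *There are polynomial-time computable 3-CNF-formulas $\phi_w$ with $K(\phi_w)\simeq A_w$.*
2. *There is a PSPACE-described family with $\Sigma_w\simeq A_w$, and $w\mapsto\chi(A_w)$ is in GapP.*

By (1), the faces of $K(\phi_w)$ can be recognized in polynomial time. So the barycentric subdivisions are PSPACE-described, and the alternating count of faces is in GapP. Thus 1 implies 2.

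We prove the converse in a slightly stronger form, which is needed in Section 5.

**Proposition 8.** *Let $(\Sigma_w)$ be PSPACE-described and $g\in\mathrm{GapP}$. In polynomial time one can compute a 3-CNF-formula $\phi_w$, together with one of its solutions, such that $K(\phi_w)\simeq\Sigma_w$ whenever $\Sigma_w\neq\emptyset$ and $\chi(\Sigma_w)=g(w)$.*

The proof occupies the next three subsections.

### 4.1 From Explicit Complexes to Formulas

**Lemma 9.** *For every explicit family $(X_w)$ there are polynomial-time computable 3-CNF-formulas with $K(\phi_w)\simeq X_w$. From any cell of $X_w$, a solution can be computed in polynomial time.*

*Proof.* Let $h$ bound the dimension, and pad all names to a common length. For $0\le j\le h$, introduce a switch variable $s_j$ and two vectors of variables $\boldsymbol x_j,\boldsymbol x'_j$ of that length.

For $j\le k$, let $\mathcal C_{jk}$ be a $\{\wedge,\neg\}$-circuit testing that $\boldsymbol x_j$ names a $j$-cell, that $\boldsymbol x_k$ names a $k$-cell, and that the first is a face of the second (not necessarily proper). Give every gate of every circuit its own variable. Take the clauses

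- $s_0\vee\dots\vee s_h$;
- $\overline s_j\vee x_{ji}\vee x'_{ji}$ and $\overline s_j\vee\overline x_{ji}\vee\overline x'_{ji}$, for all $j,i$;
- $\overline s_j\vee\overline s_k\vee E$, for every clause $E$ of the Tseitin encoding of "$\mathcal C_{jk}$ outputs 1".

Consider a point of the solution complex. If $s_j>0$, then by (1) the vectors $\boldsymbol x_j,\boldsymbol x'_j$ are Boolean and complementary. If $s_j,s_k>0$, the gate variables of $\mathcal C_{jk}$ are forced one after another to their correct Boolean values, and the circuit accepts.

For a $j$-cell $c$, let $K_c$ be the subcomplex where $s_j=1$ and $\boldsymbol x_j$ names $c$. These subcomplexes cover the solution complex. They can intersect only if the cells form a chain under the face relation.

Conversely, consider the intersection belonging to a chain. Lowering all switches outside the chain to 0 violates no clause, so it is a deformation retraction. In its image, the variables of the switched-on vectors and circuits are fixed, and all remaining non-switch variables are free. So the image is a nonempty cube, and we can compute one of its vertices.

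By the nerve theorem, the solution complex is equivalent to the complex of chains of cells. This is the barycentric subdivision of $X_w$. Lemma 3 reduces all clauses to length at most three, and solutions extend through each splitting. ∎

### 4.2 From Polynomial Space to Explicit Complexes

An explicit complex cannot test whether a simplex belongs to $\Sigma_w$. Instead, we let tokens move in a computation forest. Tokens can be created at the accepting root, and a simplex may be used only while its leaves hold tokens.

This also admits states with tokens in the rejecting tree, and their topology has to be removed. For that purpose tokens may split and merge, so that such a token can send a copy to the rejecting root. Spaces of finite subsets of a graph, and the dunce hats that appear in them, are classical [2, 17].

Fix $w$, write $\Sigma=\Sigma_w$, and assume $m\ge2$. Add a new vertex $*$ to $\Sigma$, joined by an edge to the first old vertex if there is one. This does not change the homotopy type of a nonempty $\Sigma$.

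Let $V$ consist of all nonempty sets of at most $m$ vertex names, the name $*$ included. Let $\Omega$ be the simplicial complex of chains in $V$ under inclusion. Call $v\in V$ *good* if it is a simplex of $\Sigma$, and *bad* otherwise. Call $\sigma\in\Omega$ good if all its vertices are good, and bad otherwise. The good simplices form the barycentric subdivision of $\Sigma$, which we identify with $\Sigma$. The vertex $v_*=\{*\}$ is good.

Lemma 6 gives a forest $Y$ with two roots $\top,\bot$, in which each $v\in V$ is a leaf, lying in the tree of $\top$ iff it is good. Let $e_y$ be the edge from a vertex $y$ to its parent.

Put $N=2m+1$. Let $W$ be the space, with the Hausdorff metric, of finite subsets $F$ of the topological graph $Y$ that contain $\top$ and at most $N$ points other than $\top,\bot$.

A cell of $W$ is specified by the vertices of $Y$ that lie in $F$, and by the number $k_y$ of points of $F$ in the interior of each edge $e_y$. It is parametrized by the polytope
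$$\prod_y\Delta^{k_y},\qquad\Delta^k=\{0\le t_1\le\dots\le t_k\le1\}.$$
On a proper face of this polytope, some points have merged or reached an end of their edge. So each face is identified affinely with the polytope of another cell.

Let $X\subseteq\Omega\times W$ be the subcomplex of all cells $\sigma\times c$ such that the sets $F$ in $c$ contain the vertices of $\sigma$. These cells have dimension at most $(|\sigma|-1)+(N-|\sigma|)=N-1$. Let $Z\subseteq X$ be the subcomplex where $\bot\in F$. A *top cell* is an $(N-1)$-cell outside $Z$. Let $x_*$ be the vertex $(v_*,\{v_*,\top\})$.

**Lemma 10.** *There is a set $\Lambda$ of open top cells, recognizable in polynomial space, and a homotopy equivalence*
$$(X\setminus\Lambda)/Z\ \longrightarrow\ \Sigma\sqcup\{\mathrm{pt}\}$$
*that sends $Z$ to $\mathrm{pt}$ and $x_*$ into $\Sigma$.*

*Proof.* For $\sigma\in\Omega$, let $R=R(\sigma)$ be the space $\{F\in W:\sigma\subseteq F\}$, with all sets containing $\bot$ collapsed to a base point. It has dimension $r=N-|\sigma|\ge3$. We first determine its homotopy type, then remove some of its $r$-cells, and finally assemble the pieces.

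*Step 1.* Contract all edges of $Y$ except the $e_v$ with $v\in\sigma$. In the resulting graph $\overline Y$, the edge $e_v$ joins $v$ to $\top$ if $v$ is good, and to $\bot$ if $v$ is bad. The contraction is a homotopy equivalence relative to $\sigma\cup\{\top,\bot\}$.

Maps and homotopies fixing these points act on finite subsets without increasing the number of other points. So the contraction induces a homotopy equivalence $q:R\to\overline R$, where $\overline R$ is defined from $\overline Y$ as $R$ is from $Y$.

For $v\in\sigma$, define a pointed CW complex $H_v$ from the edge $e_v$ of $\overline Y$.

- If $v$ is good, take the finite subsets containing both ends, and add a disjoint base point.
- If $v$ is bad, take the finite subsets containing $v$, and collapse those containing $\bot$ to the base point.

Then $\overline R$ is the $r$-skeleton of the smash product $\bigwedge_{v\in\sigma}H_v$.

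Besides the base point, $H_v$ has one cell $h_k$ for each $k\ge0$, consisting of the sets with $k$ interior points. For $k\geq1$, each of the $k+1$ facets of $\Delta^k$ is identified with $h_{k-1}$, preserving the order of vertices. The one exception is that for bad $v$, the facet $t_k=1$ goes to the base point. Summing with alternating signs gives, relative to the base point,
$$\partial h_k=\begin{cases}\pm h_{k-1}&\text{if }v\text{ is good and }k\text{ is even, or }v\text{ is bad and }k\text{ is odd},\\0&\text{otherwise.}\end{cases}\tag{2}$$

For good $v$, the component of $h_0$ has fundamental group $\langle h_1\mid h_1h_1=h_1\rangle=1$. For bad $v$, the 1-skeleton is a segment. With (2) and Whitehead's theorem, $H_v\simeq S^0$ for good $v$, and $H_v$ is contractible for bad $v$. As $r\ge3$, the components of $R$ are simply connected. There are two if $\sigma$ is good, and one otherwise.

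*Step 2.* List $\sigma$ as $v_1,\dots,v_s$, with the bad vertices first and otherwise lexicographically. The cells of $\overline R$ other than the base point are the vectors $(k_1,\dots,k_s)$ with sum at most $r$.

If $\sigma$ is bad, every cell has *leading index* $i=1$. If $\sigma$ is good, set the zero vector aside, and let the leading index of any other cell be the least $i$ with $k_i>0$. Group the cells into *strings* according to $(i,k_{i+1},\dots,k_s)$. Within a string, $k_i$ runs upward from 0 (bad case) or 1 (good case) until the dimension is $r$.

Order the strings by decreasing $i$, and then by increasing $k_{i+1}+\dots+k_s$, after the cell set aside. The boundary of a cell involves only its own string and earlier cells. By (2), within a string the boundary maps the second cell to $\pm$ the first, the fourth to $\pm$ the third, and so on, and is zero otherwise. So a string of even length is acyclic.

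Let $\Lambda(\sigma)$ consist of the last cell of each string of odd length. These are $r$-cells. After their removal all strings are acyclic, so $\overline R\setminus\Lambda(\sigma)$ has no integral homology in positive degrees.

A set $F$ with $r$ points inside the edges $e_v$, $v\in\sigma$, has no room for further points. Hence the preimage under $q$ of an open $r$-cell is a single open $r$-cell, mapped homeomorphically. We may therefore regard $\Lambda(\sigma)$ as a set of cells of $R$. Put $R'(\sigma)=R\setminus\Lambda(\sigma)$.

The map $q$ is an isomorphism on the homology of $R$ and on that of the pair $(R,R'(\sigma))$. By the five lemma, $R'(\sigma)$ has the homology of $\overline R\setminus\Lambda(\sigma)$. It also has the same 2-skeleton as $R$. Thus every component of $R'(\sigma)$ is contractible.

*Step 3.* Let $\Lambda$ consist of the cells $\sigma\times c$ with $c\in\Lambda(\sigma)$. Membership can be decided once we know which vertices of $\sigma$ are good, hence in polynomial space.

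Define $\pi:(X\setminus\Lambda)/Z\to\Sigma\sqcup\{\mathrm{pt}\}$ by $\pi(p,F)=p$ if $F$ lies entirely in the tree of $\top$, and $\pi(p,F)=\mathrm{pt}$ otherwise. The condition is open and closed, and it forces $p$ to lie in a good simplex. So $\pi$ is well defined and continuous. For good $\sigma$, the condition separates the two components of $R'(\sigma)$.

Starting from the base point, the domain of $\pi$ is built by attaching, in order of increasing $\dim\sigma$, the spaces
$$\sigma\times R'(\sigma)\quad\text{along}\quad\partial\sigma\times R'(\sigma)\ \cup\ \sigma\times\{\text{base point}\}.$$
The attaching maps avoid $\Lambda$, since $\partial\sigma\times R'(\sigma)$ has dimension less than $N-1$.

The target is built in the same way, with $R'(\sigma)$ replaced by its set of components. On each piece, $\pi$ is induced by sending a point of $R'(\sigma)$ to its component, which is a pointed homotopy equivalence by Step 2. The gluing lemma finishes the proof. ∎

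### 4.3 Using the Euler Characteristic

The complex $X\setminus\Lambda$ need not be explicit, since recognizing $\Lambda$ takes polynomial space. However, the Euler characteristic tells us *how many* top cells remain. We supply that many cells and let a second forest carry them to their places.

*Proof of Proposition 8.* Subdivide $X$ barycentrically. A simplex of the subdivision is named by a cell of $X$ and a chain of faces of its polytope, ending with the polytope itself. Its vertices come from cells of different dimensions, so no two of its faces are identified. Thus the subdivision is regular. It is explicit, because a cell of $X$ involves only polynomially many vertices and edges of $Y$, and the identifications of faces are computable in polynomial time.

Attach a cone over $Z\cup\{x_*\}$. From each top cell, remove one canonically chosen open $(N-1)$-simplex of the subdivision, and call its boundary a *hole*. Ordering the vertices by dimension identifies each hole with $\partial\Delta^{N-1}$. The resulting complex $X^\circ$ is explicit.

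Let $\Gamma$ be the set of holes in top cells outside $\Lambda$. A top cell with an unfilled hole retracts radially onto its boundary. So by Lemma 10, filling exactly the holes in $\Gamma$ gives a space equivalent to $\Sigma\sqcup\{\mathrm{pt}\}$ with $\mathrm{pt}$ joined to a point of $\Sigma$. This space is equivalent to $\Sigma$. Since $N-1$ is even,
$$|\Gamma|=\chi(\Sigma)-\chi(X^\circ).\tag{3}$$

The function $g(w)-\chi(X^\circ)$ is in GapP. Write it as $|U|-|Q|$, where $U,Q$ are sets of strings of polynomial length, recognizable in polynomial time. After adding one element to both, we know an element $o\in Q$. For each element of $Q$, wedge a further hole $\partial\Delta^{N-1}$ onto the cone point. Let $O$ be the set of all holes.

Let $f:U\to O$ send the $i$-th element of $U$ to the $i$-th element of $\Gamma\sqcup Q$, or to $o$ if there is no such element. By counting, $f$ is computable in polynomial space. Let $Y'$ be its forest from Lemma 6.

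Attach $Y'\times\partial\Delta^{N-1}$ by identifying the sphere over each root with the corresponding hole. For each $u\in U$, fill the sphere over $u$ with a simplex. The result $X^+$ is an explicit regular complex. Contracting the trees of $Y'$ to their roots shows that $X^+$ is equivalent to the complex in which one cell is attached directly along the hole $f(u)$, for each $u\in U$.

Now suppose $\Sigma_w\ne\emptyset$ and $\chi(\Sigma_w)=g(w)$. By (3), $|U|=|\Gamma|+|Q|$, so $f$ is a bijection onto $\Gamma\sqcup Q$. Hence $X^+\simeq\Sigma_w$. Lemma 9 gives the formula, and the cone point gives a solution. ∎

Theorem 7 is now proved. We record two consequences.

**Corollary 11.**

1. *Let $(\Sigma_w)$ be any PSPACE-described family of nonempty complexes. From $w$ and $d\ge0$ in unary, one can compute in polynomial time a 3-CNF-formula whose solution complex is equivalent to the wedge of $\Sigma_w$ with some $d$-spheres.*
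2. *Let $\beta_k(w)$ be nonnegative integers of polynomial length, with $\beta_0\ge1$ and $\beta_k=0$ for $k$ beyond a polynomial bound. They are the Betti numbers of polynomial-time computable 3-CNF-formulas iff they are computable in polynomial space and $\sum_k(-1)^k\beta_k\in\mathrm{GapP}$.*

*Proof.* 1. Choose a polynomial $p$ with $|\chi(\Sigma_w)|<2^p$, and wedge on $2^p-(-1)^d\chi(\Sigma_w)$ spheres. The new family is PSPACE-described and has Euler characteristic $(-1)^d2^p$.

2. For sufficiency, apply Theorem 7 to wedges of spheres. For necessity, matrix rank is computable in polylogarithmic space [11], so the ranks of the exponentially large boundary matrices are computable in polynomial space. ∎

## 5 The Topology of Circuits and Quantified Formulas

For a circuit, deciding whether a face belongs to the solution complex is coNP-complete. So Lemma 9 does not apply directly, but Proposition 8 does.

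**Theorem 12.**

1. *Every Boolean circuit $\mathcal C$ has a 3-CNF-formula $\phi$ of polynomial size with $K(\phi)\simeq K(\mathcal C)$. If $\mathcal C$ is satisfiable and has $n$ inputs, a randomized polynomial-time algorithm finds one with probability at least $1-2^{-n}$.*
2. *A deterministic polynomial-time algorithm doing this for all satisfiable circuits exists iff $\mathrm{NP}\subseteq\mathrm{SPP}$.*
3. *Such an algorithm for all satisfiable partially quantified formulas exists iff $\mathrm{PSPACE}=\mathrm{SPP}$.*

*Proof.* For circuits and quantified formulas alike, the subdivided solution complexes are PSPACE-described. Moreover
$$\chi(K)=\sum_P(-1)^{\dim P}\,[P\subseteq K],\tag{4}$$
where $P$ runs over the $3^n$ faces of the cube, and the bracket is 1 if the condition holds and 0 otherwise.

1. The unsatisfiable case is trivial. Otherwise we use isolation, in the manner of Toda and Ogiwara [16]. By Valiant and Vazirani [18], one can sample a system of parity equations that has exactly one solution in any given nonempty subset of $\{0,1\}^n$ with probability at least $1/(8n)$.

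Let $\rho$ consist of $16n^2$ independent such systems. Let $a_j(P)$ count the vertices of $P$ that falsify $\mathcal C$ and satisfy the $j$-th system. Then
$$g(\mathcal C,\rho)=\sum_P(-1)^{\dim P}\prod_j\bigl(1-a_j(P)\bigr)$$
is in GapP. If $P\subseteq K(\mathcal C)$, the product is 1. Otherwise it is 0, except with probability at most $e^{-2n}$. Hence $g=\chi(K(\mathcal C))$, except with probability at most $3^ne^{-2n}<2^{-n}$. Apply Proposition 8 with $w=(\mathcal C,\rho)$.

2. If $\mathrm{NP}\subseteq\mathrm{SPP}$, the bracket in (4) is in GapP, and Proposition 8 applies.

Conversely, suppose the algorithm exists. With two new variables we can add an isolated solution to any circuit, which raises $\chi$ by one. So $\mathcal C\mapsto\chi(K(\mathcal C))$ is in GapP for all circuits. Since $K(\mathcal C)\cap P$ is again the solution complex of a circuit, GapP also contains
$$\sum_P(-1)^{\dim P}\chi(K(\mathcal C)\cap P)=\sum_{P'\subseteq K(\mathcal C)}(-1)^{\dim P'}\sum_{P\supseteq P'}(-1)^{\dim P}.$$
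The inner sum vanishes unless $P'$ is the whole cube. So the expression is 1 if $\mathcal C$ is a tautology and 0 otherwise. Thus coNP, and hence NP, is contained in SPP.

3. If $\mathrm{PSPACE}=\mathrm{SPP}$, then (4) is in GapP. Conversely, for a closed quantified formula $\Phi$, the formula $(\Phi\wedge y\wedge z)\vee(\overline y\wedge\overline z)$ has Euler characteristic $1+[\Phi\text{ is true}]$. The algorithm would therefore put a PSPACE-complete language into SPP. ∎

The equivalence in Theorem 12 is not claimed to be a projection onto the inputs of the circuit.

## 6 Structural Classifications for Homotopy Types

Call a class of formulas *universal* if any 3-CNF-formula, given with one of its solutions, can be transformed in polynomial time into a member of the class with an equivalent solution complex. By Proposition 8, a universal class realizes all families of Theorem 7. By Theorem 12, it also realizes the homotopy type of every circuit in polynomial size.

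**Theorem 13.** *Let $B$ be a finite set of Boolean functions.*

1. *If $B\subseteq\mathsf M$, $B\subseteq\mathsf L$ or $B\subseteq\mathsf S_0$, every component of the solution complex of a $B$-formula or $B$-circuit is contractible.*
2. *Otherwise, $B$-formulas, and hence $B$-circuits, are universal.*

*For partially quantified $B$-formulas, the same holds with $\mathsf S_0$ removed from the list.*

**Theorem 14.** *Let $\mathcal S$ be a finite set of Boolean relations, and consider CNF($\mathcal S$)-formulas with constants.*

1. *If $\mathcal S$ is safely tight, every component of every solution complex is contractible.*
2. *If $\mathcal S$ is not safely tight and no minor is a clause on three distinct variables, every component is aspherical (its universal cover is contractible), and some solution complex is equivalent to a circle.*
3. *Otherwise, CNF($\mathcal S$)-formulas are universal.*

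An example for case 2 is $\mathcal S=\{\mathrm{OR},\mathrm{NAND},\{000,100,110,111,011\}\}$. Here $st$-connectivity is PSPACE-complete, yet no component is ever equivalent to a 2-sphere.

### 6.1 The Easy Side

*Proof of Theorem 13.1.* For a satisfiable monotone function, Lemma 4 applies to each variable in turn and leaves a point. If $f\ge x_i$, it applies to $x_i$ and leaves a full facet. The components of an affine function are subcubes. Quantification preserves both monotone and affine functions. ∎

*Proof of Theorem 14.1.* Suppose no minor is OR. Then the solutions have the following *square property*: if a vector and two of its lower neighbors are solutions, so is the fourth vertex of their square. Indeed, a constraint violated at that vertex would restrict to OR on the square.

By induction, the cube spanned by a solution $\boldsymbol a$ and all its lower neighbors that are solutions consists of solutions. Now add the solutions in order of increasing Hamming weight. Each step adds either an isolated point, or such a cube attached along all its faces not containing $\boldsymbol a$. The latter does not change the homotopy type. So all components are contractible. The NAND case is dual.

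In the remaining case, fix a solution $\boldsymbol a$, and replace each constraint by its component containing the restriction of $\boldsymbol a$. This gives a 2-CNF-formula with the same component of $\boldsymbol a$. Complement variables so that $\boldsymbol a=\boldsymbol0$. Then every clause has at most one positive literal, so the square property holds. ∎

### 6.2 The Hard Side

*Proof of Theorem 13.2.* Complement variables so that $\boldsymbol1$ solves the given 3-CNF-formula, discard unused variables, and add a unit clause $x_0$ on a new variable. Call the result $\psi(\boldsymbol x)$.

By [14, Section 4.2], $[B]$ contains $\mathsf S_{12}$, $\mathsf S_{02}^k$ for some $k\ge2$, or $\mathsf D_1$. In these respective cases, a $B$-formula equivalent to the following can be computed in polynomial time:
$$\begin{aligned}
T_1={}&\psi\wedge y,\\
T_2={}&(\psi\wedge y\wedge\boldsymbol z=\boldsymbol0)\vee(|\boldsymbol z|>1)\vee(\boldsymbol x=\boldsymbol1\wedge y\wedge\boldsymbol z=10\cdots0),\\
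T_3={}&(\psi(\boldsymbol x)\wedge\boldsymbol y=111)\vee(\neg\psi(\overline{\boldsymbol x})\wedge\boldsymbol y=000)\vee(\boldsymbol y\in\{100,010\})\\
&\vee(\boldsymbol x\ne\boldsymbol0\wedge\boldsymbol y=001)\vee(\boldsymbol x=\boldsymbol1\wedge\boldsymbol y=110).
\end{aligned}$$
Here $\boldsymbol z$ has length $k+1$, and $|\boldsymbol z|$ is its Hamming weight.

Clearly $K(T_1)\cong K(\psi)$. In $K(T_2)$ and $K(T_3)$, a copy of $K(\psi)$ is joined to the rest by a single edge. It suffices to show that the rest is contractible.

For $T_2$, the solutions with $\boldsymbol z\ne\boldsymbol0$ form a monotone set. For $T_3$, the solutions with $\boldsymbol y\ne111$ are closed under setting $x_0$ to 1, because of the unit clause. Lemma 4 leaves the product of a cube with the three-edge star centered at $000$, and one extra square attached along two adjacent sides. This is contractible.

With quantifiers, the only additional case is $[B]\supseteq\mathsf S_{02}$. There [14, Section 5] computes a quantified $B$-formula equivalent to $\psi\wedge y$. ∎

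*Proof of Theorem 14.3.* As $\mathcal S$ is not safely tight, OR and NAND are minors. By Lemma 3, we may replace
$$C\vee\overline x\ \text{ by }\ (C\vee y)\wedge(\overline y\vee\overline x),\qquad C\vee x\ \text{ by }\ (C\vee\overline y)\wedge(y\vee x).$$
So the sign of any literal can be reversed at the cost of one OR or NAND. Unit clauses are obtained by repeating a variable. This makes all clauses of length at most two available, and one clause of length three yields all the others. ∎

### 6.3 The Aspherical Case

The curvature argument below is the one used for state complexes by Abrams and Ghrist [1]. The extraction of a path follows the structural expressibility proof of [8].

*Proof of Theorem 14.2.* By Gromov's link condition and the Cartan–Hadamard theorem [4, II.5.20 and II.4.1], a finite connected cubical complex is aspherical if all its vertex links are flag complexes.

Suppose the link of a solution $\boldsymbol a$ has a minimal non-face $I$ with $|I|\ge3$. In the cube at $\boldsymbol a$ with directions $I$, the only non-solution is the vertex $\boldsymbol b$ opposite to $\boldsymbol a$. Take a constraint violated by $\boldsymbol b$. Keep three variables of $I$ free, and fix all other variables as in $\boldsymbol b$. This gives a minor that is a clause on three variables, a contradiction.

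It remains to construct a circle. As in the previous proof, clauses of length at most two are available. Let $R$ be a minor with vectors $\boldsymbol a,\boldsymbol b,\boldsymbol c$ in one component whose majority lies outside that component. Call two vectors of a relation a *detour* if they are connected and their graph distance exceeds their Hamming distance. We complement coordinates freely for the sake of notation.

*Step 1.* We find a relation $Q$ with a detour. If $R$ has one, let $Q=R$. Otherwise, assume that the majority is $\boldsymbol0$, so that $\boldsymbol a,\boldsymbol b,\boldsymbol c$ have disjoint supports. Obtain $Q$ by adding $\overline x_i\vee\overline x_j$ for all $i,j$ with $a_i=b_j=1$.

Shortest paths from $\boldsymbol c$ to $\boldsymbol a$ and to $\boldsymbol b$ survive in $Q$. A path of Hamming length from $\boldsymbol a$ to $\boldsymbol b$ would have to pass through $\boldsymbol0$, which is impossible. So $\boldsymbol a,\boldsymbol b$ is a detour.

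*Step 2.* Take a detour $\boldsymbol u,\boldsymbol v$ of $Q$ with least graph distance. By minimality, a shortest path flips $x_0,x_1,\dots,x_r,x_0$ in this order, with $x_0,\dots,x_r$ distinct and $r\ge2$. Assume $\boldsymbol u=\boldsymbol0$, fix the other variables to 0, and add the clauses $x_1\ge\dots\ge x_r$.

Apart from the path, only vectors $0\,1^i0^{r-i}$ with $0<i<r$ could remain. Such a vector would have distance less than $r+2$ in $Q$ from both $\boldsymbol u$ and $\boldsymbol v$. By minimality, these distances would be $i$ and $r-i$, contradicting that $\boldsymbol u,\boldsymbol v$ is a detour.

So the solution complex is exactly a path, with $x_0=0$ only at its ends. Take two copies on disjoint variables and add $\overline x_0\vee\overline x'_0$. The result is the boundary of a square. ∎

**Remark 15.** Counting components is among the open directions listed in [14]. By Corollary 11, every positive polynomial-space function with values of polynomial length is the number of components of polynomial-time computable formulas from any universal class. The same holds for each fixed Betti number.

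## 7 Future Directions

Theorem 14 does not say which aspherical spaces occur in its middle case. A description of their fundamental groups, and an analogue of Theorem 7 for them, would complete the classification. We have also not treated CSPs without constants.

Theorem 7 assumes nonempty spaces. If empty spaces are allowed, nonemptiness must in addition be decidable in NP. We do not know whether this further condition is sufficient.

Finally, our formulas are worst-case constructions. It would be interesting to know how much higher homotopy is present in random formulas near the satisfiability threshold, and whether it affects the behavior of local search.
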